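# Vertex numbers govern Hölder empirical processes in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expected supremum $R_n$ of the empirical process indexed by the $\alpha$-Hölder ball on a convex body in a normed space, with constants that depend on $\alpha$ alone. For $\alpha\le1$, it is governed by the covering numbers of the body. We show that for every $\alpha>1$ it is governed by the number of vertices of an approximating polytope. In particular, the sample complexity is exponential in the dimension if and only if this number is. The comparison loses a factor $(\log\log n)^{\alpha-1}$, and we prove that this order is exact. On the $d$-dimensional simplex we determine the order of $R_n$ jointly in $n$ and $d$. The sample complexity there is exponential in $d$ for $\alpha\le1$, and is $d^{\Theta(\varepsilon^{-1/\gamma})}$ with $\gamma=\min(\alpha-1,\alpha/2)$ for $\alpha>1$.

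## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations from a law $P$ on a convex body $\mathcal X\subset\mathbb R^d$. Two results describe how fast $P_n$ approaches $P$ when it is tested against regular functions. For Lipschitz functions, the error is controlled by the covering numbers of $\mathcal X$ (Dudley, 1969). For $\alpha$-Hölder functions, it is $O(n^{-\alpha/d})$ if $\alpha<d/2$ and $O(n^{-1/2})$ if $\alpha>d/2$ (Kloeckner, 2018; Schreuder, 2020).

Schreuder states his bound for every convex body and every norm, and reads the regime $\alpha<d/2$ as a curse of dimensionality. However, $n^{-\alpha/d}$ stays bounded away from zero for $n\le2^d$, and the constant in front of it depends on $d$. The bound therefore leaves a question open: *on which bodies does a fixed smoothness really require exponentially many observations?*

This note answers the question. Roughly speaking, as soon as $\alpha>1$, the logarithm of the sample size needed is comparable to the logarithm of the number of points whose convex hull approximates $\mathcal X$. That number can be exponentially smaller than the covering number. On the simplex, for instance, the curse ends at $\alpha=1$, far below $d/2$.

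The closest earlier results concern deterministic algorithms. Hinrichs et al. (2014, 2018) characterize the curse for Lebesgue integration on the cube and on certain other bodies of volume one, in terms of the decay of Euclidean bounds on the derivatives. Krieg (2018) finds the complexity of uniform recovery of $C^r$ functions on the cube for even $r$. For empirical measures, Kloeckner (2018) gives explicit constants on the cube for $\alpha\le1$, and Han et al. (2021) obtain dimension-free rates by changing the class of test functions. To our knowledge, neither the criterion in terms of vertices nor the rates on the simplex for $\alpha>1$ have appeared before.

Section 2 defines the objects and Section 3 gathers the tools. The results are stated in Section 4 and supplemented in Section 5. They are proved in the appendix.

### Notations

For $\alpha>0$ we set
$$\ell=\lceil\alpha\rceil-1,\qquad \beta=\alpha-\ell,\qquad p=\min\{\max(\alpha,1),2\},\qquad \gamma=\alpha(1-1/p).$$
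Thus $\gamma$ equals $0$ for $\alpha\le1$, $\alpha-1$ for $1\le\alpha\le2$, and $\alpha/2$ for $\alpha\ge2$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. A *body* is a compact convex subset of a normed space $(\mathbb R^d,\|\cdot\|)$ with non-empty interior and diameter at most $2$. We fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$.

## 2. A primer on Hölder classes and vertex numbers

### 2.1. Hölder classes

Let $\mathcal H$ be the set of $f\in C^\ell(\mathcal X)$ such that
$$\max_{j\le\ell}\sup_{x}\|D^jf(x)\|+\sup_{x\ne y}\frac{\|D^\ell f(x)-D^\ell f(y)\|}{\|x-y\|^\beta}\le1,$$
where multilinear forms carry the operator norm. For the norm $\|\cdot\|_1$, the operator norm of $D^jf(x)$ is the largest absolute value of a partial derivative of order $j$. In that case $\mathcal H$ is exactly the class $\mathcal H^\alpha(1)$ of Schreuder (2020). For other norms it is the coordinate-free version of that class. We often use the following consequence of convexity:
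$$\|D^\ell f\|\le A\ \text{ and }\ \|D^{\ell+1}f\|\le A\lambda\ \text{ on }\mathcal X\quad\Longrightarrow\quad\|D^\ell f(x)-D^\ell f(y)\|\le2A\lambda^\beta\|x-y\|^\beta.\tag{1}$$

The quantity of interest is
$$R_n(\mathcal X)=\sup_P\ \mathbb E\sup_{f\in\mathcal H}|P_nf-Pf|,$$
where $P$ ranges over all laws on $\mathcal X$. It is at most $2$. It is non-increasing in $n$, because $P_{n+1}$ is the average of the leave-one-out empirical measures.

### 2.2. Vertex numbers

**Definition 1.** The *vertex number* $V(\mathcal X,\delta)$ is the smallest cardinality of a set $S\subset\mathcal X$ such that every point of $\mathcal X$ is within distance $\delta$ of the convex hull of $S$.

Let $U$ be the dual unit ball. For $u\in U$ and $x\in\mathcal X$, put
$$\Delta(u,x)=\max_{y\in\mathcal X}\langle u,y-x\rangle\in[0,2].$$
This function is $1$-Lipschitz in $x$ and $2$-Lipschitz in $u$. By the separation theorem, $S$ is admissible in Definition 1 if and only if it meets every *cap* $\{x:\Delta(u,x)\le\delta\}$, $u\in U$.

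## 3. Shattering, metric entropy and double sampling

### 3.1. Shattering

A class $\mathcal G$ *$\eta$-shatters* the points $\omega_1,\dots,\omega_v$ if there are levels $t_i$ with the following property. For every $I\subset\{1,\dots,v\}$, some $g_I\in\mathcal G$ satisfies $g_I(\omega_i)\ge t_i+\eta$ for $i\in I$ and $g_I(\omega_i)\le t_i-\eta$ for $i\notin I$. The next two lemmas are standard.

**Lemma 1.** *If $\mathcal H$ $\eta$-shatters $2n$ points, then $R_n(\mathcal X)\ge\eta$.*

*Proof.* Let $P$ be uniform on these points and let $I$ index the unobserved ones, so that $|I|\ge n$. The measure $P-P_n$ is positive on $I$ and negative off $I$. The function $f=(g_I-g_{I^c})/2$ lies in $\mathcal H$, and $(P-P_n)f\ge\eta\|P-P_n\|_1\ge\eta$. ∎

**Lemma 2.** *Let $|\cdot|\le\|\cdot\|$ be a Hilbertian seminorm and let $0<r\le1$. Any finite subset of $\mathcal X$ that is $r$-separated for $|\cdot|$ is $cr^\alpha$-shattered by $\mathcal H$.*

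*Proof.* Take $g_I=cr^\alpha\sum_{i\in I}\psi(4|x-x_i|^2/r^2)$. The summands have disjoint supports, and the chain rule bounds their $j$-th derivatives by $Cr^{-j}$ for $j\le\ell+1$. By (1), $g_I\in\mathcal H$ when $c$ is small. ∎

### 3.2. Metric entropy

We use two published bounds. The first combines symmetrization with the refined Dudley integral of Srebro et al. (2010); see Schreuder (2020, Lemmas 1–2 and Theorem 3). If $\mathcal N(\varepsilon)$ is the covering number of $\mathcal H$ in the uniform norm, then for all $t>0$,
$$R_n(\mathcal X)\le8t+\frac{24}{\sqrt n}\int_{\min(t,1)}^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon.\tag{2}$$

The second is due to Alon et al. (1997). Let $\mathcal N_m(\mathcal G,\eta)$ be the largest $\eta$-covering number, in the maximum norm, of the restriction of $\mathcal G$ to $m$ points. If $\eta\le1$, and $\mathcal G$ takes values in $[0,2]$ and does not $\eta/4$-shatter any $v\ge1$ points, then
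$$\log\mathcal N_m(\mathcal G,\eta)\le Cv\log^2(2m/\eta),\tag{3}$$
with an absolute constant $C$.

### 3.3. Double sampling

The following is the usual ghost sample argument, with a margin and with several ghost samples.

**Lemma 3.** *Let $\mathcal G$ be a finite class of functions on a finite set, and let $(\omega_{ij})_{i\le m,\,j\le K}$ be i.i.d. points of that set. For $t\in\mathbb R$, consider the event that some $g\in\mathcal G$ is at most $t$ at $k$ or more entries of the first column, and exceeds $t+2\eta$ at all entries of the other columns. Its probability is at most $\mathcal N_{Km}(\mathcal G,\eta)K^{-k}$.*

*Proof.* The law of the array is invariant under independent uniform cyclic shifts of its rows. Fix the array and an $\eta$-cover of $\mathcal G$ on its entries. Suppose the event holds after shifting. Then, for some element $\tilde g$ of the cover, at least $k$ rows contain an entry where $\tilde g\le t+\eta$, and all such entries land in the first column. For a given $\tilde g$ this has probability at most $K^{-k}$. ∎

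## 4. Main results

The first theorem holds for every body in every normed space.

**Theorem 1.** *Let $\alpha>1$, $n\ge2$ and $0<\delta\le1$. Put $V=V(\mathcal X,\delta)$ and $\Lambda=\log(2n/\delta)$.*

*(a) We have*
$$R_n(\mathcal X)\le C\delta+C\Big(\frac{\log2V}{\log n}\Big)^{\gamma}.$$

*(b) If $V>C_0n^3\Lambda^5$, where $C_0$ is an absolute constant, then*
$$R_n(\mathcal X)\ge\frac{c\,\delta^\alpha}{(\log\kappa)^{\alpha-1}},\qquad \kappa=2+\min\Big\{\Lambda,\ \frac{d\log(2/\delta)}{\log2n}\Big\}.$$

So the error is $O(\delta)$ once $n$ is a large power of $V$, with an exponent depending only on $\delta$ and $\alpha$. For fixed $\delta$, the error is at least of order $(\log\log n)^{1-\alpha}$ while $n$ is a small power of $V$. The iterated logarithm disappears when $n$ is exponential in $d$, which gives an exact criterion.

**Corollary 1.** *Let $\alpha>1$ and let $\mathcal X_d$ be a body in a $d$-dimensional normed space, for each $d\ge1$. The following are equivalent.*

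1. *There are $\varepsilon,a>0$ such that, for infinitely many $d$, $R_n(\mathcal X_d)\ge\varepsilon$ for all $n\le e^{ad}$.*
2. *There are $\delta,b>0$ such that $V(\mathcal X_d,\delta)\ge e^{bd}$ for infinitely many $d$.*

Indeed, part (a) with $\delta$ a small multiple of $\varepsilon$ shows that 1 implies 2. Part (b) with $n=\lfloor e^{bd/4}\rfloor$ gives the converse, since $\kappa$ is then bounded. Condition 2 does not involve $\alpha$. Hence, if some finite smoothness removes the curse, every smoothness above $1$ removes it.

For the simplex $\mathcal S_d=\{x\in[0,\infty)^d:\sum_ix_i\le1\}$ with the norm $\|\cdot\|_1$, we obtain matching bounds for all sample sizes.

**Theorem 2.** *Let $\alpha>0$, $d>2\alpha$ and $n\ge2$. Up to factors depending only on $\alpha$,*
$$R_n(\mathcal S_d)\asymp\begin{cases}\min\Big\{1,\dfrac{\log(ed/\log n)}{\log n}\Big\}^{\gamma}&\text{if }n\le2^d,\\[8pt] d^{-\gamma}\,n^{-\alpha/d}&\text{if }n\ge2^d.\end{cases}$$

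In the second regime we recover Schreuder's rate, together with the order $d^{-\gamma}$ of its constant. In the first regime, the error is of constant order if $\alpha\le1$. If $\alpha>1$ and $n=d^k$ with $k\ge1$ fixed and $d$ large, the error is of order $k^{-\gamma}$. Thus $d^{\Theta(\varepsilon^{-1/\gamma})}$ observations are necessary and sufficient for a small fixed accuracy $\varepsilon$, and the exponent in Theorem 1(a) cannot be improved.

By the entropy estimates of Schütt (1984), the rate in Theorem 2 has the order of $r^\alpha$, where $r$ is the radius needed to cover the $\ell_1$ ball by $n$ balls of $\ell_p$. As $\alpha$ goes from $1$ to $2$, the relevant metric therefore moves from $\ell_1$ to $\ell_2$.

The last theorem shows that the iterated logarithm in Theorem 1(b) has the right order.

**Theorem 3.** *Let $\alpha>1$ and $n\ge16$. For every $d$ there is a body $\mathcal X$ in $(\mathbb R^d,\|\cdot\|_\infty)$ such that*
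$$V(\mathcal X,1/2)\ge d/\log n\qquad\text{and}\qquad R_n(\mathcal X)\le C(\log\log n)^{1-\alpha}.$$

Consequently, for large $n$, the infimum of $R_n(\mathcal X)$ over all bodies with $V(\mathcal X,1/2)\ge n^4$ is of exact order $(\log\log n)^{1-\alpha}$.

## 5. Some extensions

*Other estimators.* Each of our lower bounds exhibits $2n$ points that are $\eta$-shattered by $\mathcal H$. For laws $P,Q$ on these points, the proof of Lemma 1 gives $\sup_{f\in\mathcal H}|Pf-Qf|\ge\eta\|P-Q\|_1$. By Assouad's lemma, the minimax $\ell_1$ risk for a law on $2n$ points with $n$ observations is bounded below by a positive constant. Hence all the results of Section 4 also hold for the minimax risk over arbitrary estimators of $P$.

*The Euclidean convention.* Van der Vaart and Wellner (1996) define the Hölder ball by partial derivatives, with $\|x-y\|_2$ in the difference quotient. Their class is contained in our class for $\|\cdot\|_1$. For $\alpha>1$ it contains the test functions built in Section 6.3. So Theorem 2 holds for it too when $\alpha>1$.

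*Other bodies.* Consider the $m\times m$ density matrices with the trace norm, viewed in their affine hull, so that $d=m^2-1$. A net of the pure states gives $V\le(C/\delta)^{2m}$. For $\alpha>1$, any fixed accuracy is therefore reached with $e^{O(\sqrt d)}$ observations. In contrast, the unit ball of $\ell_r^d$ with $1<r<\infty$ has exponentially many disjoint caps of a fixed depth, by uniform convexity. It suffers from the curse for every $\alpha$.

## 6. Appendix: proofs

### 6.1. Proof of Theorem 1(a)

We sample vertices at random, as in Bernstein's polynomials and Maurey's empirical method (Pisier, 1981). The sampled average need not be close to its mean in norm, but the expectation of a smooth function barely changes. Krieg (2018) uses a related second-order step along the axes of the cube.

**Lemma 4.** *Let $\alpha>0$ and let $Y$ be the convex hull of $v_0,\dots,v_r\in\mathcal X$. Let $N_k$ be the set of averages of $k$ of these points, with repetitions allowed, and put $s_k=\min(k,r)^{1/p}/k$. Every $f\in\mathcal H$ satisfies*
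$$\sup_Y|f|\le2\max_{N_k}|f|+Cs_k^\alpha.$$

*Proof.* Let $x=\sum_i\lambda_iv_i\in Y$. Split $k\lambda_i=n_i+\theta_i$ into its integer and fractional parts. Then $m=\sum_i\theta_i$ is an integer, and $m\le\min(k,r)$. If $m=0$, then $x\in N_k$. Otherwise, let $\xi_1,\dots,\xi_m$ be independent, equal to $v_i$ with probability $\theta_i/m$, and let $\bar\xi=\mathbb E\xi_1$. The martingale
$$Z_j=\frac1k\Big(\sum_in_iv_i+\xi_1+\dots+\xi_j+(m-j)\bar\xi\Big)$$
stays in $Y$, starts at $x$ and ends in $N_k$. Its increments $(\xi_j-\bar\xi)/k$ have norm at most $2/k$.

If $\alpha\le1$, then $|f(Z_m)-f(x)|\le(2m/k)^\alpha$. If $1<\alpha\le2$, the linear terms in Taylor's formula have mean zero, so $|\mathbb Ef(Z_m)-f(x)|\le m(2/k)^\alpha$. Both bounds are at most $Cs_k^\alpha$.

Now let $\alpha>2$, $A=\sup_Y|f|$ and $0<t\le1$. For $y,z\in Y$, the Taylor polynomial of degree $\ell$ at $0$ of $\theta\mapsto f(y+\theta(z-y))$ is bounded by $A+(2t)^\alpha$ on $[0,t]$. Norms on polynomials of degree $\ell$ are equivalent. Hence the quadratic form $Q=D^2f(y)$ satisfies $|Q(z-y)|\le C(A+t^\alpha)/t^2$. The identity
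$$Q(a-b)=2Q(a-y)+2Q(b-y)-4Q\big(\tfrac{a+b}2-y\big)$$
extends this bound to $Q(a-b)$ for all $a,b\in Y$. Taylor's formula of order two along the martingale then gives
$$A\le\max_{N_k}|f|+C_1s_k^2(A+t^\alpha)/t^2.$$
Take $t=\sqrt{2C_1}\,s_k$ if this is at most $1$. Otherwise $A\le1\le Cs_k^\alpha$. ∎

Suppose that $|N_k|\le\sqrt n$ and that every point of $\mathcal X$ is within $\delta$ of $Y$, where either $\alpha>1$ or $\delta=0$. Group the functions of $\mathcal H$ according to the integer parts of $nf$ on $N_k$. There are at most $(2n+1)^{\sqrt n}$ groups. By Lemma 4 applied to $(f-g)/2$, each group has uniform diameter at most $C(\delta+s_k^\alpha+1/n)$. Since $s_k^\alpha\le k^{-\gamma}$, inequality (2) yields
$$R_n(\mathcal X)\le C\big(\delta+k^{-\gamma}+n^{-1/5}\big).\tag{4}$$
To prove part (a), use $|N_k|\le V^k$ and take $k=\lfloor\log n/(2\log2V)\rfloor$. If $k=0$, the claim follows from $R_n\le2$. ∎

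### 6.2. Proof of Theorem 1(b)

We find many caps that overlap little, and then take a smooth maximum over them. Treating polytope approximation as a hitting set problem with a fractional relaxation goes back to Clarkson (1993) and Brönnimann and Goodrich (1995).

Put $\eta=\delta/9$. Let $X_0\subset\mathcal X$ be an $\eta$-net with $\log|X_0|\le Cd\log(2/\delta)$, and let $U_0\subset U$ be a finite $\eta/2$-net. Consider the two classes
$$\mathcal G=\{\Delta(u,\cdot):u\in U_0\}\ \text{ on }X_0,\qquad \mathcal G^*=\{\Delta(\cdot,x):x\in X_0\}\ \text{ on }U_0.$$

**Step 1: both classes may be assumed small.** We have $\Delta(u,\cdot)/2\in\mathcal H$. If $\mathcal G$ $\eta/4$-shatters $2n$ points, Lemma 1 gives $R_n\ge\eta/8$ and we are done.

Suppose next that $\mathcal G^*$ $\eta/4$-shatters $u_1,\dots,u_v$, with $v=\lceil8\log2n\rceil$. By the Varshamov–Gilbert bound, there are $2n$ subsets of $\{1,\dots,v\}$ that differ pairwise in at least $v/4$ places. The corresponding points of $X_0$ are $\eta/4$-separated for the seminorm
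$$|z|=\Big(\frac1v\sum_i\langle u_i,z\rangle^2\Big)^{1/2}\le\|z\|.$$
Lemmas 1 and 2 give $R_n\ge c\delta^\alpha$, and we are done again.

By (3), we may therefore assume that for all $m$, with absolute constants,
$$\log\mathcal N_m(\mathcal G,\eta)\le Cn\log^2\frac{2m}\eta,\qquad \log\mathcal N_m(\mathcal G^*,\eta)\le C\min\Big\{\Lambda\log^2\frac{2m}\eta,\ d\log\frac2\delta\Big\}.$$
Set
$$k=\lceil A\kappa^3\rceil,\quad K=2n,\quad M=4nk,\quad \tau=2KM,\quad k'=\lceil A'n\Lambda^2\rceil,\quad m=k'\tau.$$
We have $\kappa\le3\Lambda$, so $\log(2KM/\eta)\le C(\Lambda+\log A)$ and $\log(4m/\eta)\le C(\Lambda+\log AA')$. Moreover $k\log K\ge A\min\{\Lambda^3,d\log(2/\delta)\}$. Choosing first $A$ and then $A'$ as large absolute constants, we obtain
$$\mathcal N_{KM}(\mathcal G^*,\eta)K^{-k}<\tfrac12,\qquad\mathcal N_{2m}(\mathcal G,\eta)2^{-k'}<\tfrac12.\tag{5}$$
Also $m\le C_0n^3\Lambda^5$ for an absolute constant $C_0$, so $m<V$.

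**Step 2: a fractional packing of caps.** We claim that some law $\mu$ on $U_0$ satisfies
$$\mu\{u:\Delta(u,x)\le6\eta\}\le1/\tau\quad\text{for all }x\in X_0.\tag{6}$$
If not, the minimax theorem provides a law $\nu$ on $X_0$ with $\nu\{x:\Delta(u,x)\le6\eta\}\ge1/\tau$ for all $u\in U_0$. Draw an $m\times2$ array from $\nu$. Since $m<V$, its second column misses a cap of depth $9\eta$. So there is $u\in U_0$, determined by that column, with $\Delta(u,\cdot)>8\eta$ on the whole column.

Given the second column, the number of entries of the first with $\Delta(u,\cdot)\le6\eta$ dominates a binomial variable with integer mean $k'$. It is thus at least $k'$ with probability at least $1/2$. This contradicts Lemma 3 and (5).

**Step 3: caps with small overlap.** Draw an $M\times K$ array from $\mu$. Suppose that, whatever the first column, some $x\in X_0$ has $\Delta(\cdot,x)\le4\eta$ at $k$ or more of its entries. By (6), with conditional probability at least $1-KM/\tau=1/2$, we have $\Delta(\cdot,x)>6\eta$ on all other columns. This again contradicts Lemma 3 and (5).

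Since $X_0$ is an $\eta$-net, there are therefore $u_1,\dots,u_M\in U$ such that, at every point of $\mathcal X$, fewer than $k$ of the affine functions $a_i=3\eta-\Delta(u_i,\cdot)$ are positive.

Choose $x_i\in\mathcal X$ with $a_i(x_i)=3\eta$. Join $i\ne j$ by an edge if $a_i(x_j)>0$ or $a_j(x_i)>0$. This graph has average degree at most $2k-2$. By Turán's theorem, it has an independent set of size $M/(2k)=2n$. We keep only these indices.

**Step 4: a smooth maximum.** Let $G(t)=(1-\psi(t))e^t/k$ and $\lambda=(\log k)/\eta\ge1$. For a set $I$ of indices, put
$$S_I=1+\sum_{i\in I}G(\lambda a_i),\qquad F_I=\lambda^{-1}\log S_I.$$
Then $F_I(x_i)=0$ for $i\notin I$ and $F_I(x_i)\ge2\eta$ for $i\in I$. Also $0\le F_I\le4\eta$ on $\mathcal X$.

For $1\le j\le\ell+1$ we have $|G^{(j)}(t)|\le G(t)+Ck^{-1}\mathbf 1_{t>0}$. The overlap bound thus gives $\|D^jS_I\|\le C\lambda^jS_I$ on $\mathcal X$, and hence $\|D^jF_I\|\le C\lambda^{j-1}$. By (1), $c\lambda^{1-\alpha}F_I\in\mathcal H$. Lemma 1 yields
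$$R_n\ge c\eta\lambda^{1-\alpha}=c\eta^\alpha(\log k)^{1-\alpha}.$$
Since $\log k\le C\log\kappa$, this completes the proof. ∎

### 6.3. Proof of Theorem 2

For $n\le2^d$, write $L=\log n$ and $w=\log(ed/L)\ge1$. We apply Lemma 4 to the $d+1$ vertices of $\mathcal S_d$, so that $|N_k|=\binom{d+k}k$.

**Upper bound for $n\le2^d$.** Take $k=\lfloor c_1L/w\rfloor$, with $c_1$ a small absolute constant. If $k=0$, the bound is trivial. Otherwise
$$\log|N_k|\le k\log(2ed/k)\le\frac{c_1L}w\big(w+\log(2w/c_1)\big)\le L/2.$$
Then (4) with $\delta=0$ gives $R_n\le C(w/L)^\gamma$.

**Upper bound for $n\ge2^d$.** For $n\le12^d$, use $R_n\le R_{2^d}\le Cd^{-\gamma}$. For larger $n$, we count functions by successive refinement, in the manner of Kolmogorov and Tikhomirov (1959). Let $k_j=2^jd$. Then
$$|N_{k_j}|\le(6\cdot2^j)^d,\qquad\varepsilon_j:=s_{k_j}^\alpha=d^{-\gamma}2^{-j\alpha}.$$
Let $\mathcal A_j$ be the partition of $\mathcal H$ according to the integer parts of $f/\varepsilon_i$ on $N_{k_i}$, for all $i\le j$. By Lemma 4, its cells have diameter at most $C\varepsilon_j$. Each cell therefore splits into at most $C^{|N_{k_{j+1}}|}$ cells of $\mathcal A_{j+1}$. Moreover,
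$$\log|\mathcal A_0|\le6^d\log(4d^\gamma)\le C\varepsilon_0^2\,12^d.$$
It follows that $\log|\mathcal A_j|\le C(12\cdot2^j)^d$, and (2) gives
$$R_n\le C\varepsilon_J+\frac C{\sqrt n}\sum_{j=0}^J\varepsilon_j(12\cdot2^j)^{d/2}.$$
The terms of the sum grow with ratio $2^{d/2-\alpha}\ge1+c$, because $d$ is an integer larger than $2\alpha$. Take the largest $J$ with $(12\cdot2^J)^d\le n$. Then $R_n\le C\varepsilon_J\le Cd^{-\gamma}n^{-\alpha/d}$.

**Lower bound: test functions.** Let $m\ge1$ and $0<h\le1/m$. Suppose that $\mathcal S_d\cap h\mathbb Z^d$ contains points $z_1,\dots,z_{2n}$ at mutual $\ell_1$ distances at least $mh/2$. We claim that
$$R_n\ge c(m^{1/p}h)^\alpha.\tag{7}$$
By Lemma 1, it suffices to shatter these points at that scale.

For $\alpha\le1$, use $g_I=\frac12\max_{i\in I}(mh/2-\|x-z_i\|_1)_+^\alpha$, with $g_\emptyset=0$. For $\alpha\ge2$, integer vectors satisfy $\|z\|_2^2\ge\|z\|_1$. So the points are $h\sqrt{m/2}$-separated in $\ell_2$, and Lemma 2 applies.

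For $1<\alpha<2$, let $\varphi(t)=\sqrt{1+t^2}-1$ and $\Psi(x)=\sum_a\varphi(x_a/h)$, and put
$$g_I=c\,mh^\alpha\sum_{i\in I}\psi\big(20\Psi(x-z_i)/m\big).$$
By convexity, $\varphi(t)+\varphi(t-b)\ge2\varphi(b/2)\ge|b|/5$ for every integer $b$. Hence $\Psi(x-z_i)+\Psi(x-z_j)\ge m/10$ for $i\ne j$, and the summands have disjoint supports.

We have $|\varphi'|\le1$, $|\varphi''|\le1$ and $\varphi'^2\le2\varphi$, while $\Psi(x-z_i)\le m/40$ on the $i$-th support. Therefore
$$|\partial_ag_I|\le Cc\,h^{\alpha-1},\qquad\|\nabla\partial_ag_I\|_2\le Cc\,h^{\alpha-2}\big(\sqrt m/m+1\big).$$
As in (1), this gives $|\partial_ag_I(x)-\partial_ag_I(y)|\le Cc\|x-y\|_2^{\alpha-1}$. So $g_I\in\mathcal H$ for small $c$, and (7) follows.

**Lower bound: points.** If $n\ge2^d$, take $m=d$, $T=\lceil16n^{1/d}\rceil$ and $h=1/(dT)$. An $\ell_1$ ball of radius $d$ in $\mathbb Z^d$ has at most $8^d$ points. A greedy choice in $h\{1,\dots,T\}^d$ thus gives at least $(T/8)^d\ge2n$ suitable points. By (7), $R_n\ge cd^{-\gamma}n^{-\alpha/d}$.

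If $n\le2^d$, take $m=\min(d,\lceil4L/w\rceil)$ and $h=1/(256m)$. Form $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. In each block, give one coordinate a value in $\{h,2h,\dots,256h\}$, and set all remaining coordinates to zero. The resulting points of $\mathcal S_d$ are words of length $m$ over an alphabet of size $Q\ge128d/m$.

At most $2^mQ^{m/2}$ words are within Hamming distance $m/2$ of a given word. A greedy choice therefore gives at least $(32d/m)^{m/2}$ suitable points. This is at least $2n$ if $m=d$. Otherwise $4L/w\le m\le6L$, and the number is at least $e^{mw/2}\ge n^2\ge2n$. By (7), $R_n\ge cm^{-\gamma}\ge c\min(1,w/L)^\gamma$. ∎

### 6.4. Proof of Theorem 3

Put $q=\frac15\log\log n$ and $\Phi(x)=\sum_i(e^{qx_i}-1)$, and define
$$\mathcal X=\{x\in[0,\infty)^d:\Phi(x)\le e^q-1\},\qquad\mathcal X'=\{x\in\mathcal X:4\Phi(x)\le e^q-1\}.$$
The body $\mathcal X$ lies in $[0,1]^d$ and contains the basis vectors. An admissible set for $\delta=1/2$ must contain, for each $i$, a point with $x_i\ge1/2$. A point of $\mathcal X$ has at most $e^{q/2}+1\le\log n$ such coordinates. Hence $V(\mathcal X,1/2)\ge d/\log n$.

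To bound $R_n$, we may assume that $q$ is large in terms of $\alpha$. We shall use the inequality
$$e^{q(a-t)_+}-1\le e^{-qt}(e^{qa}-1),\qquad a,t\ge0.\tag{8}$$

**Reduction to $\mathcal X'$.** For $x\in\mathcal X$, let $w(x)$ have coordinates $\min(x_i,2/q)$. For $3/4\le\theta\le1$, the point $x-\theta w(x)$ lies in $\mathcal X'$. This follows from (8) for the coordinates above $2/q$, and from convexity for the others.

On $[0,1]$, the function $\theta\mapsto f(x-\theta w(x))$ is within $(2/q)^\alpha$ of a polynomial of degree $\ell$. Lagrange extrapolation from fixed nodes $\theta_0,\dots,\theta_\ell\in[3/4,1]$ gives
$$\Big|f(x)-\sum_ic_if\big(x-\theta_iw(x)\big)\Big|\le Cq^{-\alpha},$$
with coefficients $c_i$ depending only on $\alpha$. By symmetrization, it now suffices to show that for all $x_1,\dots,x_n\in\mathcal X'$ and independent random signs $\sigma_i$,
$$\mathbb E\sup_{f\in\mathcal H}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|\le Cq^{1-\alpha}.\tag{9}$$

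**Sunflowers.** Round all coordinates down to multiples of $e^{-q}$. This changes each $f(x_i)$ by at most $e^{-q}$, and leaves supports of size at most $s=\lfloor e^{2q}\rfloor$.

Call a family $(y+z_j)_j$ of points of $\mathcal X'$ *regular* if $y$ and the $z_j$ have pairwise disjoint supports and the $z_j$ are rearrangements of each other. Put $m=\lceil e^q\rceil$ and $b=m^2\lceil1+e^q\rceil^s$.

By the theorem of Erdős and Rado (1960), among more than $N=(s+1)!\,b^{s+1}$ supports there are $b$ whose pairwise intersections all equal the same core. (Pad each support to size $s+1$ with private dummy elements, so that the sets are distinct.) Classify these $b$ points by their values on the core and their sorted values off the core. There are at most $\lceil1+e^q\rceil^s$ classes, so $m^2$ of the points form a regular family.

For large $q$ we have $\log N\le Cqe^{4q}\le\frac12e^{5q}$, that is, $N\le\sqrt n$. We can therefore partition all but $\sqrt n$ of the points into regular families of size $m^2$.

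Fix such a family and $f\in\mathcal H$. Let $\zeta=Cq^{1-\alpha}$ be the bound of Lemma 5 below. By that lemma, fewer than $m$ members satisfy $f(x_i)-f(y)>\zeta$, and fewer than $m$ satisfy $f(x_i)-f(y)<-\zeta$. Summing over the family,
$$\mathbb E\sup_{f\in\mathcal H}\Big|\sum_i\sigma_if(x_i)\Big|\le\mathbb E\Big|\sum_i\sigma_i\Big|+m^2\zeta+4m\le m^2\zeta+5m.$$
The left side of (9) is thus at most $e^{-q}+n^{-1/2}+\zeta+5/m\le Cq^{1-\alpha}$. ∎

### 6.5. Additional lemma

This lemma quantifies the rigidity of smooth functions for the supremum norm. The phenomenon, and the use of symmetrization to prove it, are known from the work of Hájek (1998) on $c_0$.

**Lemma 5.** *In the setting of Section 6.4, let $(y+z_j)_{j\le m}$ be a regular family with $m\ge e^q$. For every $f\in\mathcal H$,*
$$\Big|\frac1m\sum_jf(y+z_j)-f(y)\Big|\le Cq^{1-\alpha}.$$

*Proof.* We may assume that $z_1\ne0$. Call the support of $z_j$ the $j$-th *block*. Identify the blocks with each other so that all the $z_j$ become the same vector $z$. Permutations of the blocks are isometries that preserve $\mathcal X$ and fix $y$. After averaging over them, we may assume that $f$ is invariant, and we must bound $f(y+z_1)-f(y)$.

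*Levels.* Let $K=2(\ell+1)^\ell$, $B=K+1$, $L=\lfloor cq\rfloor$ and $\bar r=(1+\ell^2)L$. Take $c$ so small that $4B^{\bar r}\le e^q$ and $e^{q/L}\ge2B$. Choose disjoint sets of blocks, called *levels* $0,\dots,\bar r$, with $2B^r$ blocks in level $r$ and with block $1$ in level $0$. The only property used in the next step is that each level has at least $K$ times as many blocks as all earlier levels together.

Say that $x\in\mathcal X$ is *$\rho$-flat* if its restrictions to two blocks differ by at most $\rho$ in supremum norm whenever their levels differ by at most $\ell$. For $1\le j\le\ell$, let $a_j(r,\rho)\le1$ be the supremum of $|D^jf(x)[v_1,\dots,v_j]|$ over $\rho$-flat $x$ and over vectors $v_i$ of norm at most $1$ supported on levels at most $r$.

*A recursion.* We claim that, for $r+\ell\le\bar r$,
$$a_j(r,\rho)\le\tfrac12a_j(r+\ell,\rho)+CE_j,\qquad E_j=\begin{cases}\rho\,a_{j+1}(r+\ell,3\rho)&\text{if }j<\ell,\\ \rho^\beta&\text{if }j=\ell.\end{cases}\tag{10}$$

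Split each $v_i$ according to the residue of the level modulo $\ell+1$. This gives at most $K/2$ terms $D^jf(x)[w_1,\dots,w_j]$. Fix one of them. Since $j\le\ell$, some residue is used by none of the $w_i$. Cut the levels into windows of at most $\ell+1$ consecutive levels, each ending at that residue, and keep the windows that meet $\{0,\dots,r\}$.

The last level of each window contains $K$ disjoint sets of blocks, each as large as the rest of the window. For $t\le K$, let $\pi_t$ be the permutation that, in every window, swaps the rest of the window with the $t$-th set. The vector $\pi_tx-x$ has norm at most $\rho$ and is supported on levels at most $r+\ell$. The segment from $x$ to $\pi_tx$ consists of $3\rho$-flat points of $\mathcal X$. By invariance,
$$D^jf(x)[w_1,\dots,w_j]=D^jf(\pi_tx)[\pi_tw_1,\dots,\pi_tw_j],$$
and the right side is within $E_j$ of $D^jf(x)[\pi_tw_1,\dots,\pi_tw_j]$.

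Independently for each $t$, let $(\sigma_{1t},\dots,\sigma_{jt})$ be uniform among the sign vectors with product $1$. Then
$$\sum_tD^jf(x)[\pi_tw_1,\dots,\pi_tw_j]=\mathbb E\,D^jf(x)\Big[\sum_t\sigma_{1t}\pi_tw_1,\dots,\sum_t\sigma_{jt}\pi_tw_j\Big].$$
For fixed $i$, the vectors $\pi_tw_i$ have disjoint supports. So the right side is at most $a_j(r+\ell,\rho)$ in absolute value. Averaging over $t$ bounds our term by $a_j(r+\ell,\rho)/K+E_j$. Summing the terms proves (10).

Iterating (10) $L$ times for each of $j=1,\dots,\ell$ in turn, we obtain
$$a_1(L,\ell/L)\le C\big(2^{-L}+L^{-(\ell-1)-\beta}\big)\le Cq^{1-\alpha}.\tag{11}$$

*Two paths.* For $0\le t\le1$, let $x(t)$ equal $(z-t-r/L)_+$, coordinatewise, on each block of level $r$, and equal $y$ elsewhere. By (8),
$$\Phi(x(t))\le\Phi(y)+\sum_r2B^re^{-qr/L}\Phi(z)\le4\Phi(y+z_1)\le e^q-1,$$
so $x(t)\in\mathcal X$. This path is piecewise linear and $\ell/L$-flat, and $x(1)=y$. Its velocity has norm at most $1$ and is supported on levels at most $L$. By (11), $|f(x(0))-f(y)|\le Cq^{1-\alpha}$.

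Now follow the same path while keeping block $1$ equal to $z$. The new path joins $x(0)$ to $y+z_1$. It stays in $\mathcal X$, because it is coordinatewise at most $x(0)$. Remove block $1$ from level $0$. The levels still have the required growth, so (11) remains valid, and the new path is $\ell/L$-flat for these levels. Hence $|f(x(0))-f(y+z_1)|\le Cq^{1-\alpha}$. The two estimates together prove the lemma. ∎
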